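\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Regret Analysis of Cooperative Thresholded Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret inequality of Barghi, Cheng and Maghsudi for the Cooperative Thresholded Lasso, a sparse linear bandit algorithm with $N$ agents in dimension $d$. The proof does not recover the support of the parameter, and its only concentration tool is the scalar Azuma--Hoeffding inequality. The original statement contains an unspecified constant $C_a$. We prove it with an explicit $C_a$ that is independent of the horizon $T$ and of the smallest nonzero coefficient, but grows with $N$ and $d$. An example shows that this order of growth is necessary. In particular, the statement is false if $C_a$ is read as a numerical constant, and the announced rate $\mathcal O(s_0\log d+s_0\sqrt T)$ for sparsity $s_0$ does not hold. The leading term of our bound is $\mathcal O(Ns_0\sqrt{T\log T\log d})$. The same proof covers the peer-to-peer algorithm.
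\end{abstract}

\section{Introduction}

In a sparse linear bandit, the mean reward depends on only $s_0$ of the $d$ features. Agents facing the same problem can therefore cooperate cheaply by exchanging lists of promising coordinates. The Cooperative Thresholded Lasso (CTL) of Barghi, Cheng and Maghsudi \cite{BCM} works this way. At geometrically spaced times the agents threshold their Lasso estimates and merge the surviving coordinates. In between, each agent plays greedily using ridge regression on the merged set.

The proof of the main result of that paper \cite[Theorem 1]{BCM} first seeks to show that the merged set contains the true support, and then treats a low-dimensional bandit. It imports a Lasso oracle inequality and tail bounds for the compatibility constant and the smallest eigenvalue from \cite{AAP}. It also uses a self-normalized martingale inequality and elliptical potential estimates \cite{APS,Auer}.

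We avoid these tools by allowing coordinates to be missed. A discarded coefficient is at most the threshold plus its estimation error, so its effect on the ridge estimate can be read off the normal equations. The results are as follows.
\begin{itemize}
\item \textbf{A Short Proof:} One concentration lemma serves both regressions. Their optimality conditions bound the regret of each round, and the theorem follows by summing $t^{-1/2}$.
\item \textbf{The Size of the Constant:} We obtain the inequality of \cite{BCM} for every admissible tuning, with $C_a$ of order $N\sqrt{\log d/\log\log d}$ when the other parameters are fixed. No smaller order is possible. The version with a numerical $C_a$ is thus false, and we do not claim it.
\item \textbf{Strong Signals:} As a complement, we give two situations in which a lower bound on the nonzero coefficients restores the dimension-free term $s_0\sqrt T$.
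\end{itemize}

\subsection{Related Works}

Our argument combines ideas from greedy sparse bandits and from regression after variable selection.

Oh, Iyengar and Zeevi \cite{OIZ} showed that greedy play explores enough under relaxed symmetry and balanced covariance, following work on covariate diversity \cite{BBK}. Lemma~\ref{lem:greedy} is their observation. They also use entrywise concentration of the Gram matrix, a standard device for the Lasso \cite{BvdG}, and Lemma~\ref{lem:conc} follows them. Ichikawa et al.\ \cite{Ich} extend this approach to other context distributions. The closest single-agent algorithm to CTL is that of Ariu, Abe and Prouti\`ere \cite{AAP}, whose analysis assumes a lower bound on the nonzero coefficients. Such a bound is also used in \cite[Appendix A.1]{BCM}, although it is not a hypothesis of the theorem there.

For a fixed design, it is well known that refitting after selection can predict well without recovering the support \cite{Zhou,GBZ,BC}. Lemmas~\ref{lem:lasso} and~\ref{lem:ridge} adapt this idea, in the form closest to \cite{GBZ}, to a union of selected sets and a ridge refit. The use of a subgradient to sharpen the basic Lasso inequality is also standard; see, for example, \cite{KLT}. Liu and Song \cite{LS} analyze a different thresholded Lasso bandit without a minimum signal condition. Their treatment of thresholding rests on an $\ell_\infty$ bound for the Lasso under stronger covariance assumptions. What is new here is the resulting direct proof for CTL and the order of $C_a$. We know of no proof of the theorem other than the argument in \cite{BCM}.

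Sections~\ref{sec:problem} and~\ref{sec:alg} recall the model and the algorithms. Section~\ref{sec:analysis} states the regret bounds, which are proved in Appendices~\ref{app:lemmas} and~\ref{app:theorem}. Section~\ref{sec:sharp} examines their sharpness and is not needed for those proofs.

\section{Problem Formulation}\label{sec:problem}

\subsection{Model and Notation}

Let $\mathcal H_t$ be the history of all $N$ agents through round $t$. In round $t$, agent $i$ sees $K$ contexts in $\mathbb R^d$ with joint law $p_A$, independently of $\mathcal H_{t-1}$. It chooses one of them, $x_t^i$, and observes
\[
y_t^i=\ip{x_t^i}{\theta^*}+\omega_t^i .
\]
Given $\mathcal H_{t-1}$, the contexts and the choice, the noise satisfies $\E e^{u\omega_t^i}\le e^{u^2\sigma^2/2}$ for all real $u$, where $\sigma>0$. The parameter $\theta^*$ has support $S$ of size $s_0\ge1$. If $x_t^{i,*}$ is the available context with the largest mean reward, the regret is
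\[
r_t^i=\E\ip{x_t^{i,*}-x_t^i}{\theta^*},\qquad R_i(T)=\sum_{t=1}^T r_t^i .
\]

\paragraph{Notation}
The vector $v_B$ agrees with $v$ on $B$ and vanishes elsewhere, and $\norm v_M^2=v^\top Mv$. With $A=(A_1,\dots,A_K)\sim p_A$, put
\[
\Sigma=\frac1K\sum_{k=1}^K\E A_kA_k^\top,\qquad
\hat\Sigma_t^i=\frac1t\sum_{s=1}^t x_s^i(x_s^i)^\top,\qquad
z_t^i=\frac1t\sum_{s=1}^t\omega_s^ix_s^i .
\]
We drop the indices when they are clear.

\subsection{Assumptions}

We use the five assumptions of \cite{BCM}.

\begin{assumption}[Boundedness]\label{a:bound}
$\norm{\theta^*}_1\le s_1$, $\norm{\theta^*}_2\le s_2$, and $\norm{A_k}_\infty\le s_A$ for all $k$.
\end{assumption}
In particular, no round costs more than $2s_As_1$.

\begin{assumption}[Compatibility]\label{a:comp}
There is $\phi_0>0$ such that $\phi_0^2\norm{v_S}_1^2\le s_0\norm v_\Sigma^2$ whenever $\norm v_1\le4\norm{v_S}_1$.
\end{assumption}

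\begin{assumption}[Relaxed symmetry]\label{a:sym}
There is $\nu\ge1$ such that $p_A(A)\le\nu\,p_A(-A)$ for all $A$.
\end{assumption}

For $\beta\in\mathbb R^d$, let $\pi_\beta$ be the permutation listing the arms in increasing order of $\ip{A_k}{\beta}$, with ties ordered uniformly at random.

\begin{assumption}[Balanced covariance]\label{a:bal}
There is $C_b>1$ such that, for all $\beta\ne0$, all permutations $\gamma$ and all $1<k<K$,
\[
\E\big[A_{\gamma(k)}A_{\gamma(k)}^\top\mathbf 1\{\pi_\beta=\gamma\}\big]
\preceq C_b\,\E\big[(A_{\gamma(1)}A_{\gamma(1)}^\top+A_{\gamma(K)}A_{\gamma(K)}^\top)\mathbf 1\{\pi_\beta=\gamma\}\big].
\]
\end{assumption}
In \cite{BCM} this condition is written for a fixed parameter vector. We take it in its usual meaning, for every fixed vector \cite{OIZ,Ich}. The lemmas imported in \cite{BCM} need this too, since arms are ranked by estimates. When $p_A$ is a Lebesgue density, ties have probability zero and our convention for them plays no role.

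\begin{assumption}[Sparse positive definiteness]\label{a:pd}
There is $\alpha>0$ such that $\norm v_\Sigma^2\ge\alpha\norm v_2^2$ whenever $|S\cup\operatorname{supp}v|\le s_0+4\nu C_bs_0/\phi_0^2$.
\end{assumption}

Throughout, we abbreviate
\[
\rho=2\nu C_b,\qquad \mu=\frac{2\rho s_0}{\phi_0^2},\qquad m=s_0+\mu,\qquad a=\min\{\alpha,\tfrac14\}.
\]
Thus $m$ is the size allowed in Assumption~\ref{a:pd}.

\section{Algorithm}\label{sec:alg}

Both algorithms of \cite{BCM} have parameters $\lambda_0>0$ and $\xi>1$. The \emph{synchronization times} are $\xi,\xi^2,\dots$, rounded up if they are not integers. Each agent keeps a set $B$ of active coordinates, initially $\{1,\dots,d\}$. After round $t$, and after any synchronization at that time, agent $i$ computes the ridge estimate
\begin{equation}\label{eq:ridge}
\tilde\theta_t^i=\operatorname*{arg\,min}_{\operatorname{supp}\theta\subseteq B}\ \sum_{s=1}^t\big(y_s^i-\ip{x_s^i}{\theta}\big)^2+\norm\theta_2^2 .
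\end{equation}
It uses all of its past observations, as in \cite[Appendix A.2]{BCM}. In round $t+1$ it plays a context with the largest inner product with $\tilde\theta_t^i$, breaking ties uniformly at random. At a synchronization time $n$, it computes a Lasso estimate on all $d$ coordinates:
\begin{equation}\label{eq:lasso}
\hat\theta_n^i\in\operatorname*{arg\,min}_{\theta}\ \frac1n\sum_{s=1}^n\big(y_s^i-\ip{x_s^i}{\theta}\big)^2+\lambda_n\norm\theta_1,
\qquad \lambda_n=\lambda_0\sqrt{\frac{2\log n\log d}{n}} .
\end{equation}

\subsection{Centralized Framework with a Server Node}

In the centralized algorithm (CCTL), the server gives every agent the new active set
\[
B=\bigcup_{j=1}^N\big\{\ell:|(\hat\theta_n^j)_\ell|>N\lambda_n\big\}.
\]

\subsection{Decentralized Peer-to-Peer Framework}

In the decentralized algorithm (DCTL), the threshold is $2\lambda_n$. Each agent takes the union of its own thresholded set and that of one neighbor, drawn independently of the data.

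\section{Performance Analysis}\label{sec:analysis}

\subsection{Centralized Framework}

The statement in \cite{BCM} involves a tuning constant $c>0$ and the quantities
\[
C_0=\min\Big\{\frac12,\frac{\phi_0^2}{512s_0s_A^2\nu C_b}\Big\},\quad
\tau=\max\Big\{\frac{2\log(2d^2)}{C_0^2},\,\xi^2e^{2/c}\Big\},\quad
m'=s_0+\frac{16s_0\nu C_b}{\phi_0}.
\]
Our proof produces two further constants, both $\mathcal O(N)$:
\[
\Gamma_0=\sqrt{2\rho}\,\big(\sigma s_A\sqrt{2\rho/a}+8N\sigma s_A^2+s_1\big),\qquad
\Gamma=2\Gamma_0+2s_As_1\big(N+4\rho s_A^2/a\big).
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{a:bound}--\ref{a:pd} hold. Let $c>0$, $\lambda_0=4\sqrt c\,\sigma s_A$ and $d\ge e^{4/c}$. Under CCTL, for every agent $i$ and every $T\ge2$,
\begin{equation}\label{eq:main}
R_i(T)\le2s_As_1\tau+\Gamma m\sqrt{8c\xi KT\log T\log d}.
\end{equation}
Consequently, for every $\delta\in(0,1)$, the inequality of \cite[Theorem 1]{BCM},
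\begin{align}
R_i(T)\le{}&2s_As_1\tau+\frac{8K\sqrt\xi}{\sqrt\xi-1}\big(\sqrt{\xi T}-1\big)
\sqrt{\sigma^2C_a^2m'^2\log^2T+(s_2^2-2\sigma^2\log\delta)C_am'\log T}\notag\\
&+2Ks_As_1\Big(\frac{1-T^{1-2N}}{2N-1}+\frac4{NC_0^2}+\Big(s_0+\frac{16\nu C_bs_0}{\phi_0^2}\Big)^2\frac{40s_A\nu C_b}{\alpha}\Big),\label{eq:bcm}
\end{align}
holds with
\begin{equation}\label{eq:Ca}
C_a=\frac{\Gamma m}{\sigma m'}\sqrt{\frac{c\log d}{\log\tau}} .
\end{equation}
\end{theorem}

Since $R_i(T)$ is an expectation, the qualification ``with probability $1-\delta$'' is not needed. Neither $\Gamma$ nor $m/m'$ involves $s_0$, $d$ or $T$.

\begin{proof}[Proof outline]
Fix a synchronization time $n\ge e^{2/c}$ and write
\[
\eta=\sqrt{\frac{2c\log n\log d}{n}},\qquad\lambda=\lambda_n=4\sigma s_A\eta .
\]
As $n\ge2$ and $c\log d\ge4$, we have $\eta^2\ge5/n$. We show that each round using the set $B$ formed at time $n$ costs $\mathcal O(m\eta)$. This is trivial unless
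\begin{equation}\label{eq:small}
4\rho s_A^2m\eta\le a .
\end{equation}
There are three steps.
\begin{itemize}
\item \textbf{Concentration:} In expectation, greedy play retains a fixed fraction of $\Sigma$. An entrywise bound transfers this to the data.

\begin{lemma}\label{lem:greedy}
For every agent and every round $s$, $\E[x_sx_s^\top\mid\mathcal H_{s-1}]\succeq\Sigma/\rho$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Assume \eqref{eq:small}. For each agent $j$ and each $t\ge n$, there is an $\mathcal H_t$-measurable event $\mathcal E_t^j$ of probability at least $1-3/n^2$ on which $\norm{z_t^j}_\infty\le\lambda/4$ and
\begin{equation}\label{eq:norms}
\frac am\norm v_1^2\le\norm v_\Sigma^2\le2\rho\norm v_{\hat\Sigma_t^j}^2
\end{equation}
for all $v$ satisfying either $\norm v_1\le4\norm{v_S}_1$ or $|S\cup\operatorname{supp}v|\le m$.
\end{lemma}

\item \textbf{The Active Set:} The set $B$ is small, and the coefficients it misses have small total size.

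\begin{lemma}\label{lem:lasso}
Assume \eqref{eq:small}. On $\bigcap_j\mathcal E_n^j$, we have $\norm{\hat\theta_n^j-\theta^*}_1\le\mu\lambda$ for all $j$, and
\begin{equation}\label{eq:set}
|S\cup B|\le m,\qquad\norm{\theta^*_{B^c}}_1\le Nm\lambda .
\end{equation}
\end{lemma}

\item \textbf{The Ridge Estimate:} Any such set gives good predictions. This step is deterministic, so it does not matter that $B$ was selected using the same data.

\begin{lemma}\label{lem:ridge}
Assume \eqref{eq:small} and let $t\ge n$. On $\mathcal E_t^i$, for every $B$ satisfying \eqref{eq:set}, the estimate \eqref{eq:ridge} obeys $\norm{\tilde\theta_t^i-\theta^*}_\Sigma\le\Gamma_0m\eta$.
\end{lemma}
\end{itemize}
The regret of a greedy choice is at most $2\sqrt K$ times this error. Appendix~\ref{app:lemmas} proves the lemmas, and Appendix~\ref{app:theorem} completes the proof.
\end{proof}

\subsection{Decentralized Peer-to-Peer Framework}

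\begin{theorem}\label{thm:dec}
Theorem~\ref{thm:main} holds for DCTL, with $N$ replaced by $2$ in $\Gamma_0$ and $\Gamma$.
\end{theorem}

\begin{proof}
The proof of \eqref{eq:main} uses the network only through the fact that $B$ is a union of $N$ sets thresholded at $N\lambda$. For DCTL this holds with $2$ in place of $N$. The neighbor $j$ is drawn independently of the data, so its event $\mathcal E_n^j$ still fails with probability at most $3/n^2$. The deduction of \eqref{eq:bcm} is unchanged.
\end{proof}

\section{Sharpness Results}\label{sec:sharp}

\subsection{The Constant Must Depend on $N$ and $d$}

Take $K=2$ independent contexts, uniform on $[-1,1]^d$. Let the noise be zero and let $\theta^*=he_1$ with $0<h\le1$. All assumptions hold with
\[
\sigma=s_A=s_0=\nu=1,\qquad C_b=2,\qquad\phi_0^2=\alpha=\tfrac13,\qquad s_1=s_2=h .
\]

\begin{proposition}\label{prop:lower}
On this instance, if $T\ge4$ and $h\le N\lambda_T$, then CCTL has $R_i(T)\ge h(T-\lceil\xi\rceil)/3$.
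\end{proposition}

\begin{proof}
Let $n\le T$ be a synchronization time. Comparing the objective \eqref{eq:lasso} at $\hat\theta_n^j$ and at $\theta^*$ gives $\norm{\hat\theta_n^j}_1\le h\le N\lambda_T\le N\lambda_n$. Hence $B$ is empty, and after round $\lceil\xi\rceil$ the agents ignore the contexts. Their expected reward is $0$, while that of the better arm is $h/3$.
\end{proof}

On these instances the right side of \eqref{eq:bcm} is
\[
\mathcal O\big(h\tau+(1+C_a)\sqrt T\log T\big),
\]
with an implied constant depending only on $\xi$ and $\delta$. Since $\lambda_T^2=32c\log T\log d/T$, the proposition applies in each of the following cases.
\begin{itemize}
\item \textbf{Many agents.} Fix $d$, take $h=1$ and $N=\lceil\sqrt T\rceil$, and let $T\to\infty$. For every $c\ge4/\log d$ the regret is linear in $T$, while $\tau$ is bounded uniformly in $c$. So \eqref{eq:bcm} fails for bounded $C_a$, however the admissible $c$ is chosen.
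\item \textbf{High dimension.} Fix $N$ and $c$, take $h=1$ and $T=\lfloor c\log d\log\log d\rfloor$, and let $d\to\infty$. The regret is $\Omega(\log d\log\log d)$. For bounded $C_a$, the right side of \eqref{eq:bcm} is $\mathcal O(\log d)$, as is $s_0\log d+s_0\sqrt T$. Both bounds therefore fail even for a fixed signal.
\item \textbf{The exact order.} Fix $N$ and $c$, take $T=\lceil\log^2d\rceil$ and $h=N\lambda_T$, and let $d\to\infty$. Then $h\to0$ and $\tau=\Theta(\log d)=o(T)$, so \eqref{eq:bcm} forces
\[
C_a=\Omega\Big(\frac{h\sqrt T}{\log T}\Big)=\Omega\Big(N\sqrt{\frac{c\log d}{\log\log d}}\Big).
\]
This is the order of \eqref{eq:Ca} on the same instances.
\end{itemize}
We do not claim that the dependence of \eqref{eq:Ca} on the remaining parameters, such as $\alpha$ and $s_1$, is optimal.

\subsection{A Dimension-Free Term for Strong Signals}

\begin{proposition}\label{prop:strong}
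In the setting of Theorem~\ref{thm:main}, let $n_0\ge e^{2/c}$ be a synchronization time. Suppose that every synchronization time $n\ge n_0$ satisfies \eqref{eq:small} and $(N+\mu)\lambda_n<\min_{\ell\in S}|\theta^*_\ell|$. Suppose also that either
\begin{enumerate}
\item[(i)] $N\ge\mu$, or
\item[(ii)] the sum in \eqref{eq:ridge} is restarted after each synchronization.
\end{enumerate}
Then $R_i(T)\le2s_As_1n_0+C(N+m\sqrt T)$, where $C$ depends only on $\xi,\sigma,s_A,s_1,\rho$ and $\alpha$.
\end{proposition}

The proof is in Appendix~\ref{app:strong}. With the other parameters fixed, one can take $n_0=\mathcal O(\log d\log\log d)$, which matches the second case above.

\section{Conclusion}

The regret inequality for CTL follows from scalar concentration and the optimality conditions of its two regressions. Support recovery is not needed. The threshold $N\lambda_n$ determines the worst-case dependence on $N$ and $d$, and hence the order of the constant left unspecified in \cite{BCM}. We leave open whether an added minimum signal condition gives a dimension-free $\sqrt T$ term when $N<\mu$ and the ridge regression reuses all past data.

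\appendix

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:greedy}}

Given the past, the agent ranks fresh contexts by a fixed vector $\beta$. Let $G_k=\E A_{\pi_\beta(k)}A_{\pi_\beta(k)}^\top$. The conditional expectation in the lemma is $G_K$, and $\Sigma$ is the average of $G_1,\dots,G_K$. If $\beta=0$, then $G_K=\Sigma$ and we are done.

Otherwise, note that replacing $A$ by $-A$ reverses the ranking and preserves each $A_kA_k^\top$. Assumption~\ref{a:sym} therefore gives $G_1\preceq\nu G_K$. Summing Assumption~\ref{a:bal} over $\gamma$ gives $G_k\preceq C_b(G_1+G_K)$ for $1<k<K$. Thus $G_k\preceq\rho G_K$ for every $k$, and averaging gives $\Sigma\preceq\rho G_K$. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

We use the Azuma--Hoeffding inequality in the following form. If $(Z_s)$ is adapted and $\E[e^{uZ_s}\mid\mathcal H_{s-1}]\le e^{u^2b^2/2}$ for all real $u$, then
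\[
\mathbb P\Big(\Big|\frac1t\sum_{s=1}^tZ_s\Big|>b\varepsilon\Big)\le2e^{-t\varepsilon^2/2}\qquad(\varepsilon>0).
\]
The hypothesis holds when $Z_s$ is a variable in $[-b,b]$ minus its conditional mean.

Let $\bar\Sigma=\frac1t\sum_{s\le t}\E[x_sx_s^\top\mid\mathcal H_{s-1}]$. Define $\mathcal E_t^j$ as the event that $\norm z_\infty\le\sigma s_A\eta=\lambda/4$ and that every entry of $\hat\Sigma-\bar\Sigma$ is at most $2s_A^2\eta$ in absolute value. Since $c\log n\ge2$ and $c\log d\ge4$,
\[
p:=e^{-t\eta^2/2}\le e^{-c\log n\log d}\le e^{-\log d-2\log n}=\frac1{dn^2}.
\]
Apply the inequality with $b=\sigma s_A$ to the coordinates of $z$, and with $b=s_A^2$ to the matrix entries. The event fails with probability at most $2dp+2d^2p^4\le3/n^2$.

The left inequality in \eqref{eq:norms} is deterministic. If $\norm v_1\le4\norm{v_S}_1$, Assumption~\ref{a:comp} and $\rho\ge2$ give $\norm v_1^2\le(16s_0/\phi_0^2)\norm v_\Sigma^2\le4m\norm v_\Sigma^2$. If $|S\cup\operatorname{supp}v|\le m$, Assumption~\ref{a:pd} gives $\norm v_1^2\le m\norm v_2^2\le(m/\alpha)\norm v_\Sigma^2$.

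On $\mathcal E_t^j$, Lemma~\ref{lem:greedy}, the left inequality and \eqref{eq:small} now give
\[
\norm v_{\hat\Sigma}^2\ge\frac1\rho\norm v_\Sigma^2-2s_A^2\eta\norm v_1^2
\ge\Big(\frac1\rho-\frac{2s_A^2m\eta}{a}\Big)\norm v_\Sigma^2\ge\frac1{2\rho}\norm v_\Sigma^2 ,
\]
which is the right inequality. \qed

\subsection{Proof of Lemma~\ref{lem:lasso}}

Fix an agent and put $v=\hat\theta_n-\theta^*$. Optimality in \eqref{eq:lasso} means that $2\hat\Sigma v=2z-\lambda g$ for a subgradient $g$ of $\norm\cdot_1$ at $\hat\theta_n$. We have
\[
\ip gv\ge\norm{\hat\theta_n}_1-\norm{\theta^*}_1\ge\norm v_1-2\norm{v_S}_1 .
\]
Taking the inner product of the optimality condition with $v$, and using $\norm z_\infty\le\lambda/4$, we get
\[
2\norm v_{\hat\Sigma}^2+\frac\lambda2\norm v_1\le2\lambda\norm{v_S}_1 .
\]
In particular $\norm v_1\le4\norm{v_S}_1$, so \eqref{eq:norms} and Assumption~\ref{a:comp} give $\norm v_{\hat\Sigma}^2\ge\norm{v_S}_1^2/\mu$. Hence
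\[
\frac\lambda2\norm v_1\le2\lambda\norm{v_S}_1-\frac2\mu\norm{v_S}_1^2\le\frac{\mu\lambda^2}2 ,
\]
that is, $\norm v_1\le\mu\lambda$.

A coordinate $\ell\notin S$ selected by this agent has $|v_\ell|>N\lambda$, so there are at most $\mu/N$ of them. The union over the $N$ agents gives $|S\cup B|\le s_0+\mu=m$. A coordinate $\ell\in S\setminus B$ has $|\theta^*_\ell|\le N\lambda+|v_\ell|$. Summing gives $\norm{\theta^*_{B^c}}_1\le(Ns_0+\mu)\lambda\le Nm\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:ridge}}

Put $u=\theta^*_{B^c}$ and $w=\tilde\theta_t-\theta^*_B$, so that $\tilde\theta_t-\theta^*=w-u$. The vector $w$ is supported on $B$, and the normal equations for \eqref{eq:ridge} read
\[
\big(\hat\Sigma w+w/t\big)_B=\big(z+\hat\Sigma u-\theta^*/t\big)_B .
\]
Let $D=(\norm w_{\hat\Sigma}^2+\norm w_2^2/t)^{1/2}$. By \eqref{eq:norms}, $\norm w_\Sigma\le\sqrt{2\rho}\,D$ and $\norm w_1\le\sqrt{2\rho m/a}\,D$. Both $\norm u_\Sigma$ and $\norm u_{\hat\Sigma}$ are at most $s_A\norm u_1$. Taking the inner product of the normal equations with $w$ gives
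\[
D^2\le\frac\lambda4\norm w_1+\norm w_{\hat\Sigma}\norm u_{\hat\Sigma}+\frac{s_1\norm w_2}t
\le D\Big(\sigma s_A\eta\sqrt{2\rho m/a}+s_A\norm u_1+\frac{s_1}{\sqrt t}\Big).
\]
Therefore
\[
\norm{w-u}_\Sigma\le\sqrt{2\rho}\,D+s_A\norm u_1
\le\sqrt{2\rho}\Big(\sigma s_A\eta\sqrt{2\rho m/a}+2s_A\norm u_1+\frac{s_1}{\sqrt t}\Big).
\]
This is at most $\Gamma_0m\eta$, because $\norm u_1\le4N\sigma s_Am\eta$, $t^{-1/2}\le\eta$ and $m\ge1$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

Both bounds are trivial for $T\le\tau$, so let $T>\tau$. Consider round $t+1$ with $\tau\le t<T$, and let $n$ be the last synchronization time not exceeding $t$. Then $n\ge t/\xi\ge e^{2/c}$. We claim that
\begin{equation}\label{eq:round}
r_{t+1}^i\le\Gamma\sqrt K\,m\eta .
\end{equation}

If \eqref{eq:small} fails, then $r_{t+1}^i\le2s_As_1\le2s_As_1(4\rho s_A^2/a)m\eta$, which suffices. Suppose that it holds, and put $\Delta=\theta^*-\tilde\theta_t^i$. Let $A_1,\dots,A_K$ be the contexts of this round, $x$ the chosen one and $x^*$ the best one. Since the choice is greedy,
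\[
\ip{x^*-x}{\theta^*}\le\ip{x^*-x}{\Delta}\le2\Big(\sum_{k=1}^K\ip{A_k}{\Delta}^2\Big)^{1/2}.
\]
By Jensen's inequality, the expected regret given $\mathcal H_t$ is at most $2\sqrt K\norm\Delta_\Sigma$. On $\mathcal E_t^i\cap\bigcap_j\mathcal E_n^j$, Lemmas~\ref{lem:lasso} and~\ref{lem:ridge} give $\norm\Delta_\Sigma\le\Gamma_0m\eta$. The complement has probability at most $3(N+1)/n^2\le N\eta$, because $n\ge2$ and $\eta^2\ge5/n$. Thus
\[
r_{t+1}^i\le2\sqrt K\,\Gamma_0m\eta+2s_As_1N\eta ,
\]
which proves \eqref{eq:round}.

Set $L=\Gamma m\sqrt{2c\xi K\log T\log d}$. Since $t/\xi\le n\le T$, \eqref{eq:round} gives $r_{t+1}^i\le L/\sqrt t$. The first $\lceil\tau\rceil$ rounds cost at most $2s_As_1(\tau+1)\le2s_As_1\tau+L$. As $\tau>1$,
\[
R_i(T)\le2s_As_1\tau+L+L\sum_{t=2}^Tt^{-1/2}\le2s_As_1\tau+2L\sqrt T .
\]
This is \eqref{eq:main}.

Finally, $\sqrt{\xi T}-1\ge(\sqrt\xi-1)\sqrt T$ and $\log T>\log\tau$. With $C_a$ as in \eqref{eq:Ca}, the second term of \eqref{eq:bcm} is therefore at least
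\[
8K\sqrt{\xi T}\,\sigma C_am'\log T\ge8K\,\Gamma m\sqrt{c\xi T\log T\log d}\ge2L\sqrt T .
\]
The third term is nonnegative, so \eqref{eq:bcm} follows. \qed

\section{Proof of Proposition~\ref{prop:strong}}\label{app:strong}

Consider round $t+1$ with $t\ge n_0$, and let $n$ be the last synchronization time not exceeding $t$. Lemmas~\ref{lem:greedy}--\ref{lem:lasso} hold for greedy play with respect to any estimate determined by the past, so they apply in both cases. With probability at least $1-3N/n^2$, every Lasso error is at most $\mu\lambda_n$ in $\ell_1$. On that event the signal condition gives $S\subseteq B$, and $|B|\le m$. In case (i), no coordinate outside $S$ passes the threshold, so $B=S$.

In case (i), put $J=S$ and $q=t$. In case (ii), condition on a history $\mathcal H_n$ for which $S\subseteq B$ and $|B|\le m$, and put $J=B$ and $q=t-n$. In both cases the ridge regression uses the last $q$ observations, and $J$ is fixed before they are drawn.

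Suppose $q\ge1$. Define $z$, $\hat\Sigma$ and $\bar\Sigma$ as before, but using only these observations and the coordinates in $J$. Orthogonality of martingale differences gives
\[
\E\norm z_2^2\le\frac{m\sigma^2s_A^2}q,\qquad\E\norm{\hat\Sigma-\bar\Sigma}_F^2\le\frac{m^2s_A^4}q ,
\]
where $\norm\cdot_F$ is the Frobenius norm. Lemma~\ref{lem:greedy} and Assumption~\ref{a:pd} give $\bar\Sigma\succeq(\alpha/\rho)I$. By Markov's inequality, $\hat\Sigma\succeq\frac{\alpha}{2\rho}I$ except with probability at most $2\rho ms_A^2/(\alpha\sqrt q)$.

When this holds and $B=J$, the normal equations are $(\hat\Sigma+I/q)(\tilde\theta_t-\theta^*)=z-\theta^*/q$. The regret of the round is then at most
\[
2s_A\sqrt m\,\norm{\tilde\theta_t-\theta^*}_2\le\frac{4\rho s_A\sqrt m}{\alpha}\Big(\norm z_2+\frac{s_1}q\Big).
\]
Taking expectations and charging $2s_As_1$ on the exceptional events gives
\[
r_{t+1}^i\le C'\Big(\frac m{\sqrt{q+1}}+\frac N{n^2}\Big),
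\]
where $C'\ge2s_As_1$ depends only on $\sigma,s_A,s_1,\rho$ and $\alpha$. This bound also holds for $q=0$.

Since $n\ge t/\xi$, the terms $N/n^2$ sum to at most $2\xi^2N$. In case (i), the terms $(q+1)^{-1/2}$ sum to at most $2\sqrt T$. In case (ii), the rounds belonging to the synchronization time $n$ contribute at most $2\sqrt{\xi n}$. These times grow geometrically, so the total is $\mathcal O(\sqrt T)$ with a constant depending only on $\xi$. The first $n_0$ rounds cost at most $2s_As_1n_0$. \qed

\end{document}
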